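\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Q}{\mathbf Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\te}{\vartheta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dcf}{d_{\mathrm{CF},p}}
\newcommand{\HF}{\mathbf{(F)}}
\newcommand{\HS}{\mathbf{(S)}}
\newcommand{\HP}{\mathbf{(P)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

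\title[Identifiability from the invariant law of fractional SDEs]{Identifiability of non-gradient drifts analytic at infinity from the invariant law of anisotropic fractional SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation $dY_t=(-AY_t+g(Y_t))\,dt+dB_t$ in dimension $d\ge2$. Here $B$ is a fractional Brownian motion with Hurst index $H\neq\frac12$, the matrix $A$ is symmetric positive definite with distinct eigenvalues, and $g$ is real-analytic on the sphere $\R^d\cup\{\infty\}$. We prove that, within this class, the one-time marginal of the stationary solution determines the whole drift. It also determines $H$ unless $g$ is constant. The field $g$ may be arbitrarily large, and the drift need not be a gradient or contractive. The result on the drift is false for Brownian noise, and false when $A$ has a repeated eigenvalue. For non-degenerate parametric families in the class, with $A$ and $H$ known, we prove Lipschitz stability. We deduce that the minimum distance estimator based on $n$ observations at a fixed time step has quadratic risk $O(n^{-\min(1,2-2H)})$.
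\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $B$ be a two-sided fractional Brownian motion in $\R^d$ with Hurst index $H\in(0,1)$. Its coordinates are independent centered Gaussian processes with $B_0^j=0$ and $\E|B^j_t-B^j_s|^2=|t-s|^{2H}$. We study the equation
\begin{equation}\label{eq:sde}
Y_t=y_0+\int_0^t b(Y_s)\,ds+B_t,\qquad t\ge0 .
\end{equation}
Suppose that $b$ is $C^1$ and Lipschitz, and that for some $c>0$ and $C\ge0$
\begin{equation}\label{eq:diss}
\la b(x)-b(y),x-y\ra\le C-c|x-y|^2,\qquad x,y\in\R^d .
\end{equation}
By Hairer \cite{Ha}, the law of $Y_t$ then converges in total variation to a probability measure $\nu_b=\nu_b^H$ which does not depend on $y_0$. We call it the \emph{invariant law}. Our question is whether $\nu_b$ determines $b$.

This question underlies the estimation method of Panloup, Tindel and Varvenne \cite{PTV}. Given a family $(b_\te)$, they match the empirical measure of the observations with an approximation of $\nu_{b_\te}$. The method was designed to handle drifts which are not gradients. Its consistency requires $\te\mapsto\nu_{b_\te}$ to be injective, and its rate requires a quantitative form of injectivity. These are the hypotheses $\mathbf{(I_w)}$ and $\mathbf{(I_s)}$ of \cite{PTV}. To our knowledge, the available results are the following.

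\smallskip\noindent$\bullet$
For $H\ne\frac12$, these hypotheses have been verified for the scalar Ornstein--Uhlenbeck process and its small perturbations \cite[Section 6.2]{PTV}. Haress and Richard \cite{HR} also estimate $H$ and the noise intensity, and they add increments of the process to the data for this purpose. They verify identifiability for the same type of examples.

\smallskip\noindent$\bullet$
For $H=\frac12$, the invariant density $\varrho$ determines a gradient drift, but it is blind to the addition of a field $h$ with $\operatorname{div}(\varrho h)=0$; see \cite[Proposition 6.1]{PTV} and \cite{LL}. Schwank and Drton \cite{SD1,SD2} restore uniqueness by prescribing the variables on which each component of $b$ may depend. For linear drifts, non-Gaussian noise is another source of information \cite{RH}.

\smallskip\noindent$\bullet$
For fractional noise and nonlinear drifts, there are Gaussian bounds and regularity results for the invariant density \cite{LPS}, and rates for the estimation of $\nu_b$ itself \cite{ANPS,PP}. These works do not address the recovery of $b$ from $\nu_b$.

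\smallskip
An invariant density is one function and a drift consists of $d$ functions. One may therefore expect the Brownian obstruction to persist for every $H$. We show that it disappears as soon as $H\ne\frac12$ for the drifts
\begin{equation}\label{eq:drift}
b(x)=-Ax+g(x),\qquad x\in\R^d,\quad d\ge2,
\end{equation}
where $A$ is symmetric positive definite with distinct eigenvalues and $g$ is real-analytic on $\R^d\cup\{\infty\}$. This class is infinite-dimensional, and it approximates every smooth vector field on compact sets. In it, $\nu_b$ determines $b$, including its rotational part (Theorem \ref{thm:drift}). It also determines $H$ when $b$ is not affine (Theorem \ref{thm:hurst}). For non-degenerate parametric families with $A$ and $H$ known, we prove $\mathbf{(I_s)}$ with the best exponent and obtain a convergence rate without any contraction hypothesis (Theorem \ref{thm:rate}).

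The proof compares two decay rates. Tilt the stationary solution so that $Y_0$ is of large order $\tau$. When $H\neq\frac12$, correlations decay polynomially, so the tilted path has been far from the origin for a time which is a power of $\tau$. During this time the dynamics forgets exponentially fast what happened near the origin. The Laplace transform of $\nu_b$ thus has an expansion which only involves the behavior of $g$ at infinity, through an explicit integral transform. We then continue this transform to complex arguments. The $d$ components of $g$ produce singularities of $d$ different exponential orders, which cannot cancel.

Recovering an analytic coefficient from its expansion at a boundary or at infinity is a classical strategy in inverse problems; see Kohn and Vogelius \cite{KV} and Joshi and S\'a Barreto \cite{JS}. Our quantitative results also use Harris' theorem in the form of \cite{HM}, after conditioning on part of the noise. Conditioning arguments of a different kind appear in \cite{Ha,LPS}.

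\section{Main results}

We first introduce the classes of vector fields and the hypotheses. We then state the identifiability theorems and their quantitative versions.

\subsection{Notation}

Let $\cA$ be the vector space of real-analytic maps $g:\R^d\to\R^d$ such that $y\mapsto g(y/|y|^2)$ extends real-analytically to $y=0$. For $m\ge0$, let $\cK_m$ be the space of fields $P(x)/|x|^{2m}$, where $P:\R^d\to\R^d$ is a homogeneous polynomial of degree $m$. Let $h\in\cA\setminus\{0\}$. The first non-zero term of its Taylor series at infinity gives an integer $m\ge0$ and a field $u\in\cK_m\setminus\{0\}$ such that
\begin{equation}\label{eq:lead}
h(x)=u(x)+O(|x|^{-m-1}),\qquad |x|\to\infty .
\end{equation}
We call $u$ the \emph{leading term} of $h$. It is homogeneous of degree $-m$.

Let $\omega:[0,\infty)\to(0,\infty)$ be non-increasing with limit $0$. We denote by $\cG_\omega$ the set of $C^2$ fields $g$ such that
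\[
|g(x)|\le\omega(0),\qquad |Dg(x)|\le\omega(|x|),\qquad |D^2g(x)|\le\omega(0),\qquad x\in\R^d .
\]
The union of these sets is denoted by $\cG$. It contains $\cA$. If $g\in\cG$ and $A$ is positive definite, then the drift \eqref{eq:drift} satisfies \eqref{eq:diss}.

We write $\mathcal W_1$ for the Wasserstein distance. As in \cite{PTV}, and up to normalization, we set
\[
\dcf(\mu,\nu)^2=\int_{\R^d}\big|\mu(e^{i\la w,\cdot\ra})-\nu(e^{i\la w,\cdot\ra})\big|^2\,\frac{dw}{(1+|w|^2)^{p}} .
\]
We fix $p>1+d/2$, so that $\dcf\le C\,\mathcal W_1$. The letters $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Assumptions}

The first hypothesis concerns the noise and the second one the linear part of the drift.

\smallskip\noindent
$\HF$: Either $d\ge2$ and $H\ne\frac12$, or $d=1$ and $H>\frac12$.

\smallskip\noindent
$\HS$: The matrix $A$ is symmetric, with eigenvalues $0<\lambda_1<\dots<\lambda_d$.

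\smallskip\noindent
If the noise is $\sigma B$ with $\sigma$ known and invertible, our results apply to the equation solved by $\sigma^{-1}Y$. The hypotheses then bear on the transformed drift.

For parametric families $b_\te(x)=-Ax+g_\te(x)$, with $A$ fixed, we use the following hypothesis.

\smallskip\noindent
$\HP$: The set $\Theta\subset\R^q$ is compact, and all the $g_\te$, $\te\in\Theta$, belong to one set $\cG_\omega$. The map $\te\mapsto g_\te$ is $C^1$ for the uniform norm on a neighborhood of $\Theta$. For $\te\ne\te'$ in $\Theta$ and $e\in\R^q\setminus\{0\}$, the field $g_\te-g_{\te'}$ and the directional derivative $\partial_e g_\te$ belong to $\cA\setminus\{0\}$.

\smallskip\noindent
This hypothesis does not involve invariant laws. It holds, for instance, for $g_\te=g_0+\sum_{j=1}^q\te_jh_j$, where $g_0\in\cG$ and $h_1,\dots,h_q$ are linearly independent elements of $\cA$.

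\subsection{Main identifiability results}

When $H$ is known, only the difference of the two nonlinearities has to be analytic.

\begin{theorem}\label{thm:drift}
Assume $\HF$. For $i=1,2$, let $b_i(x)=-A_ix+g_i(x)$, where $A_i$ satisfies $\HS$ and $g_i\in\cG$. Suppose that $g_1-g_2\in\cA$. If $\nu_{b_1}$ and $\nu_{b_2}$ coincide outside some ball, then $b_1=b_2$.

In particular, $(A,g)\mapsto\nu_b$ is injective on the pairs such that $A$ satisfies $\HS$ and $g\in\cA$.
\end{theorem}

For nonlinear drifts in this class, the one-time law also reveals the memory of the noise.

\begin{theorem}\label{thm:hurst}
Let $d\ge2$ and $H_1,H_2\in(0,1)\setminus\{\frac12\}$. For $i=1,2$, let $b_i(x)=-A_ix+g_i(x)$, where $A_i$ satisfies $\HS$ and $g_i\in\cA$. Suppose that $g_1$ is not constant. If $\nu_{b_1}^{H_1}$ and $\nu_{b_2}^{H_2}$ coincide outside some ball, then $H_1=H_2$ and $b_1=b_2$.
\end{theorem}

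Section \ref{sec:examples} gives counterexamples when $H=\frac12$ and when the eigenvalues are not distinct. Consequently, for $d\ge2$ and a given symmetric positive definite $A$, the map $g\mapsto\nu_b$ is injective on $\cA$ \emph{if and only if} $H\ne\frac12$ and $A$ has distinct eigenvalues.

\subsection{Stability and rate of convergence}

Each direction $h\in\cA$ is detected by one compactly supported observable. This observable works for every underlying drift, and also for the directions close to $h$, whether analytic or not.

\begin{theorem}\label{thm:stab}
Assume $\HF$ and $\HS$. Fix $\omega$ and $h\in\cA\setminus\{0\}$. There exist $\varepsilon>0$ and $\varphi\in C_c^\infty(\R^d)$ with the following property. If $\delta>0$ and $g_1,g_2\in\cG_\omega$ satisfy $\|g_1-g_2-\delta h\|_\infty\le\varepsilon\delta$, then the drifts $b_i(x)=-Ax+g_i(x)$ satisfy
\[
\nu_{b_1}(\varphi)-\nu_{b_2}(\varphi)\ge\delta .
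\]
\end{theorem}

Now write $\nu_\te=\nu_{b_\te}$. Suppose that the solution of \eqref{eq:sde} with drift $b_{\te_0}$ is observed with a fixed step $\kappa>0$. Following \cite{PTV}, we consider a measurable minimizer
\begin{equation}\label{eq:est}
\hat\te_n\in\mathop{\rm argmin}_{\te\in\Theta}\ \dcf(\hat\nu_n,\nu_\te),\qquad \hat\nu_n=\frac1n\sum_{j=0}^{n-1}\delta_{Y_{j\kappa}} .
\end{equation}

\begin{theorem}\label{thm:rate}
Assume $\HF$, $\HS$ and $\HP$.

\noindent (i) For all $\te,\te'\in\Theta$, we have $\dcf(\nu_\te,\nu_{\te'})\ge c|\te-\te'|$ and $\mathcal W_1(\nu_\te,\nu_{\te'})\le C|\te-\te'|$.

\noindent (ii) For all $\te_0\in\Theta$ and $n\ge1$, we have $\E|\hat\te_n-\te_0|^2\le C\,n^{-\min(1,\,2-2H)}$.
\end{theorem}

Item (i) is $\mathbf{(I_s)}$ with exponent $1$. The rate in (ii) is the statistical term of \cite[Theorem 2.13]{PTV} for this exponent. That theorem assumes both $\mathbf{(I_s)}$ and a contractive drift.

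\begin{remark}
We prove no injectivity on the whole class $\cG$, and the case $d=1$, $H<\frac12$ is not covered. The constants in Theorems \ref{thm:stab} and \ref{thm:rate} come from the tails of $\nu_b$ and may be very poor. The estimator \eqref{eq:est} uses the exact laws $\nu_\te$; we do not study their numerical approximation.
\end{remark}

\section{Preliminary results}

The aim of this section is an expansion of the Laplace transform
\[
M_b(w)=\int e^{\la w,y\ra}\,\nu_b(dy).
\]
Until the end of Section \ref{sec:rate} we assume $\HF$ and $\HS$. Orthogonal changes of coordinates preserve $\cA$, $\cG_\omega$ and the law of $B$, so we take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

\subsection{The fractional Ornstein--Uhlenbeck process}

Let $U_t=\int_{-\infty}^te^{-A(t-s)}dB_s$. Integration by parts and self-similarity give, for $s\ge0$,
\[
\Sigma(s):=\E[U_{-s}U_0^{\top}]=\operatorname{diag}(r_1(s),\dots,r_d(s)),\qquad r_j(s)=\lambda_j^{-2H}r(\lambda_js),
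\]
where
\begin{equation}\label{eq:r}
r(s)=\frac14\int_\R e^{-|s-t|}|t|^{2H}dt-\frac12s^{2H} .
\end{equation}
In particular $\Sigma(0)=H\Gamma(2H)A^{-2H}$. We set $\cZ=\{z\in\R^d:z_1z_2\ne0\}$ if $d\ge2$, and $\cZ=\R\setminus\{0\}$ if $d=1$.

\begin{lemma}\label{lem:cov}
The function $r$ is real-analytic on $(0,\infty)$. As $s\to\infty$,
\begin{equation}\label{eq:rexp}
r(s)=H(2H-1)s^{2H-2}\big(1+(2-2H)(3-2H)s^{-2}+O(s^{-4})\big),
\end{equation}
and this expansion can be differentiated any number of times. Moreover, locally uniformly in $z\in\cZ$,
\begin{equation}\label{eq:low}
|\Sigma(s)z|\ge c(1+s)^{-2},\qquad s\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:r}, we have $r-r''=H(2H-1)s^{2H-2}$ on $(0,\infty)$. This gives analyticity. Expansion \eqref{eq:rexp} is due to \cite{CKM}. To obtain it together with its derivatives, split $|t|^{2H}$ in \eqref{eq:r} into a compactly supported part and a smooth part. For large $s$ the first part contributes a multiple of $e^{-s}$. For the second part, put the derivatives on the smooth function and apply Taylor's formula at $t=s$.

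If $H>\frac12$, then $r$ is the convolution of $\frac12e^{-|t|}$ with $H(2H-1)|t|^{2H-2}$, so $r>0$. If $H<\frac12$, then $r''>r$ on $(0,\infty)$, so $r$ has no non-negative local maximum there. Since $r(s)\to0$, the function $r$ is strictly negative after any zero. It thus has at most one zero, and $r_1,r_2$ have no common zero. In all cases covered by $\HF$, the vector $\Sigma(s)z$ never vanishes for $z\in\cZ$. Together with \eqref{eq:rexp}, this proves \eqref{eq:low}.
\end{proof}

By \eqref{eq:low}, for $u\in\cK_m$ the formula
\begin{equation}\label{eq:T}
\cT u(z)=\int_0^\infty\big\la z,\,e^{-As}u(\Sigma(s)z)\big\ra\,ds
\end{equation}
defines a smooth function on $\cZ$, which can be differentiated under the integral sign.

\subsection{A pathwise comparison}

The transform $\cT$ measures the gap between two solutions which follow the curve $\tau\Sigma(s)z$.

\begin{lemma}\label{lem:path}
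Fix $\omega$, $K>0$, $z\in\cZ$, and $h\in\cA\setminus\{0\}$ with leading term $u\in\cK_m$. Let $\log^2\tau\le S\le2\log^2\tau$. Let $\delta>0$ and $g_1,g_2\in\cG_\omega$ satisfy $\|g_1-g_2-\delta h\|_\infty\le\delta\tau^{-m-1}$. Let $y^1,y^2$ be continuous paths such that
\[
|y^i_{-s}-\tau\Sigma(s)z|\le K\tau^{2/3},\qquad 0\le s\le S,
\]
and such that $\Delta=y^1-y^2$ solves $\dot\Delta=-A\Delta+g_1(y^1)-g_2(y^2)$ on $[-S,0]$. Then, as $\tau\to\infty$,
\[
\la z,\Delta_0\ra=\delta\tau^{-m}\big(\cT u(z)+o(1)\big)+O\big(e^{-\lambda_1S/2}|\Delta_{-S}|\big),
\]
uniformly in $S$, $\delta$, $g_1$, $g_2$ and the paths.
\end{lemma}

\begin{proof}
By \eqref{eq:low}, the segment joining $y^1_{-s}$ and $y^2_{-s}$ lies outside the ball of radius $\tau^{5/6}$ when $\tau$ is large. Hence
\[
\dot\Delta_t=(-A+E_t)\Delta_t+f_t,\qquad f_t=(g_1-g_2)(y^2_t),
\]
with matrices $E_t$ satisfying $|E_t|\le\omega(\tau^{5/6})=o(1)$. By \eqref{eq:lead} and the homogeneity of $u$,
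\[
\big|h(y^2_{-s})-\tau^{-m}u(\Sigma(s)z)\big|\le C\tau^{2/3}|\tau\Sigma(s)z|^{-m-1}\le C\tau^{-m-1/3}(1+S)^{2m+2}.
\]
Thus $f_{-s}=\delta\tau^{-m}(u(\Sigma(s)z)+o(1))$, uniformly in $s\le S$. Also $|u(\Sigma(s)z)|\le C(1+s)^{2m}$. As soon as $|E_t|\le\lambda_1/2$, Gronwall's lemma gives
\[
|\Delta_{-s}|\le e^{-\lambda_1(S-s)/2}|\Delta_{-S}|+C\delta\tau^{-m}(1+s)^{2m}.
\]
It remains to insert these estimates in
\[
\Delta_0=e^{-AS}\Delta_{-S}+\int_0^Se^{-As}\big(f_{-s}+E_{-s}\Delta_{-s}\big)\,ds. \qedhere
\]
\end{proof}

\subsection{Asymptotics of the Laplace transform}

\begin{proposition}\label{prop:laplace}
Let $b_i(x)=-Ax+g_i(x)$ with $g_1,g_2\in\cG$. Then
\begin{equation}\label{eq:gauss}
\log M_{b_i}(w)=\tfrac12\la w,\Sigma(0)w\ra+O(|w|).
\end{equation}
Suppose moreover that $g_1-g_2\in\cA\setminus\{0\}$, with leading term $u\in\cK_m$. Then for every $z\in\cZ$,
\begin{equation}\label{eq:tail}
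\log M_{b_1}(\tau z)-\log M_{b_2}(\tau z)=\tau^{1-m}\big(\cT u(z)+o(1)\big),\qquad\tau\to\infty .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: A coupling.} Start both equations from $0$ at time $-T$, with the same noise. The solutions are
\[
Y^i_t=U_t-e^{-A(t+T)}U_{-T}+R^i_t,\qquad R^i_t=\int_{-T}^te^{-A(t-s)}g_i(Y^i_s)\,ds .
\]
The paths $R^i$, extended by $0$ before $-T$, are bounded and Lipschitz uniformly in $T$. Hence $(U,R^1,R^2)$ has a limit point in law as $T\to\infty$, for locally uniform convergence. Keeping the same notation for the limit, we have
\[
|R^i_t|\le C,\qquad \dot R^i=-AR^i+g_i(U+R^i),\qquad U_0+R_0^i\sim\nu_{b_i}.
\]
The first and third properties give \eqref{eq:gauss}.

\emph{Step 2: Exponential tilting.} Let $Z_\tau=\E e^{\tau\la z,U_0\ra}$, and let $\Q$ be the probability with density $e^{\tau\la z,U_0\ra}/Z_\tau$. Under $\Q$, the process $(U_{-s}-\tau\Sigma(s)z)_{s\ge0}$ has the original law of $(U_{-s})_{s\ge0}$. Put $S=\log^2\tau$ and
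\begin{equation}\label{eq:good}
\Omega_\tau=\Big\{\sup_{0\le s\le S}|U_{-s}-\tau\Sigma(s)z|\le\tau^{2/3}\Big\}.
\end{equation}
By stationarity and Fernique's theorem, $\Q(\Omega_\tau^c)\le e^{-c\tau^{4/3}}$ for large $\tau$. Since $e^{-C\tau}\le e^{\tau\la z,R_0^i\ra}\le e^{C\tau}$, it follows that
\[
M_{b_i}(\tau z)=Z_\tau\,\E_\Q\big[e^{\tau\la z,R^i_0\ra}\mathbf 1_{\Omega_\tau}\big]\big(1+O(e^{-c\tau^{4/3}})\big).
\]
On $\Omega_\tau$, Lemma \ref{lem:path} applies to $y^i=U+R^i$ with $\delta=1$ and $K=2$. Here $\Delta_{-S}$ is bounded and $e^{-\lambda_1S/2}=o(\tau^{-m})$. Therefore
\[
\tau\la z,R_0^1-R_0^2\ra=\tau^{1-m}\big(\cT u(z)+o(1)\big)
\]
uniformly on $\Omega_\tau$, which proves \eqref{eq:tail}.
\end{proof}

\section{Proof of the identifiability theorems}

We now show that the scalar function $\cT u$ determines the vector field $u\in\cK_m$. Both theorems then follow from Proposition \ref{prop:laplace}.

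\subsection{Complex singularities of the transform}

Let $d\ge2$, $m\ge1$ and $u\in\cK_m\setminus\{0\}$. Write $x=(x_1,x_2,\bar x)$, and expand the components of $u$ at $\bar x=0$:
\[
u_j(x)=\sum_\beta u_{j,\beta}(x_1,x_2)\,\bar x^\beta .
\]
Here $\beta=(\beta_3,\dots,\beta_d)$ is a multi-index, and there is only one term if $d=2$. Each $u_{j,\beta}$ is a real rational function, homogeneous of degree $-m-|\beta|<0$. Its denominator is a power of $x_1^2+x_2^2$. For real $t\ne0$ we set
\[
F_\beta(t)=\frac1{\beta!}\,\partial_{\bar z}^\beta\,\cT u(1,t,\bar z)\Big|_{\bar z=0}.
\]
Let $\beta(1)=\beta(2)=\beta$. For $j\ge3$, let $\beta(j)$ be obtained from $\beta$ by lowering $\beta_j$ by one. Put $q_j=u_{j,\beta(j)}$, and omit the index $j$ from all sums when $\beta(j)$ has a negative entry. With $\bar r=(r_3,\dots,r_d)$ and $\iota_j=\mathbf 1_{\{j=2\}}$, formula \eqref{eq:T} gives
\begin{equation}\label{eq:F}
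F_\beta(t)=\int_0^\infty f(s,t)\,ds,\qquad f(s,t)=\sum_jt^{\iota_j}e^{-\lambda_js}\,\bar r(s)^{\beta(j)}\,q_j\big(r_1(s),t\,r_2(s)\big).
\end{equation}

Locally uniformly in $t\in\mathbb C\setminus i\R$, we have $|r_1^2+t^2r_2^2|\ge c(r_1^2+r_2^2)$. By \eqref{eq:low}, formula \eqref{eq:F} therefore extends $F_\beta$ holomorphically to the right and left half-planes. These extensions are determined by the function $\cT u$ on $\cZ$. So is the jump
\[
J_\beta(y)=\lim_{\epsilon\downarrow0}\big(F_\beta(iy+\epsilon)-F_\beta(iy-\epsilon)\big),
\]
at every $y>0$ where the limit exists.

We say that a function is \emph{of Puiseux type at $y_*$} if, on some interval $(y_*,y_*+\epsilon)$, it equals $\phi((y-y_*)^{1/n})$, with $n\ge1$ and $\phi$ meromorphic near $0$. Such functions form a vector space. If one of them is $O((y-y_*)^N)$ for every $N$, then it vanishes near $y_*$. Finally we set
\[
v_0=(\lambda_2/\lambda_1)^{2H},\qquad v_\infty=(\lambda_2/\lambda_1)^{2},\qquad\text{so that}\quad 1<v_0<v_\infty .
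\]

\begin{proposition}\label{prop:sing}
(i) For every $\beta$ and every $y_*\in(0,\infty)\setminus\{v_0,v_\infty\}$, the jump $J_\beta$ is of Puiseux type at $y_*$.

\noindent (ii) For some $\beta$, the jump $J_\beta$ exists on an interval $(v_\infty,v_\infty+\epsilon)$ and is not of Puiseux type at $v_\infty$.
\end{proposition}

\begin{proof}
Let $v=r_1/r_2$. For $y>0$, the poles of $f(\cdot,iy)$ on $(0,\infty)$ lie among the roots of $v(s)^2=y^2$.

\emph{Step 1: The roots.} The function $v$ is meromorphic near $(0,\infty)$, and continuous at $0$ with $v(0)=v_0$. By \eqref{eq:rexp},
\begin{equation}\label{eq:v}
v(s)=v_\infty\big(1+as^{-2}+O(s^{-4})\big),\qquad a=(2-2H)(3-2H)(\lambda_1^{-2}-\lambda_2^{-2})>0,
\end{equation}
and this expansion can be differentiated. In particular $v$ is strictly decreasing near infinity.

Fix $y_*>0$ with $y_*\ne v_0$. The equation $v^2=y_*^2$ has finitely many roots. Near each of them, $v^2-y_*^2=\pm w^n$ in a suitable real-analytic coordinate $w$. Hence, for $y>y_*$ close to $y_*$, all the roots of $v^2=y^2$ in $(0,\infty)$ are simple, and they are of two kinds.
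\begin{itemize}
\item There are finitely many bounded branches. Each is an analytic function of some $(y-y_*)^{1/n}$.
\item If $y_*=v_\infty$, and only in this case, there is one more root $s_\infty(y)$. It satisfies
\begin{equation}\label{eq:sinf}
v(s_\infty(y))=y,\qquad s_\infty(y)\sim\Big(\frac{av_\infty}{y-v_\infty}\Big)^{1/2}.
\end{equation}
\end{itemize}

\emph{Step 2: The jump as a sum of residues.} Take such a $y$. A simple root $s_*$ continues to a root of $v^2=-t^2$ for $t$ near $iy$. For $t=iy+\epsilon$ and $t=iy-\epsilon$, this root lies on opposite sides of the real axis. Away from the roots, the bound $|r_1^2+t^2r_2^2|\ge c(r_1^2+r_2^2)$ holds uniformly for $t$ near $iy$, because $y\ne v_0,v_\infty$. We indent the path of integration in \eqref{eq:F} at each root. This shows that $J_\beta(y)$ exists and
\begin{equation}\label{eq:jump}
J_\beta(y)=2\pi i\sum_{s_*:\,v(s_*)^2=y^2}\pm\mathop{\rm Res}_{s=s_*}f(s,iy).
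\end{equation}
Each sign is determined by the sign of $(v^2)'(s_*)$, so it is constant along each branch.

Let $n_j$ be the degree of $q_j$, and set $\phi_j(s)=e^{-\lambda_js}\,\bar r(s)^{\beta(j)}\,r_2(s)^{n_j}$. By homogeneity,
\[
f(s,iy)=\sum_j(iy)^{\iota_j}\,\phi_j(s)\,y^{n_j}\,q_j(v(s)/y,\,i).
\]
Let $\sum_{l=1}^{l_j}a_{jl}(x-1)^{-l}$ be the polar part of $q_j(x,i)$ at $x=1$, where $l_j$ is the order of the pole. At a root with $v(s_*)=y$, we use $v$ as a local coordinate and obtain
\begin{equation}\label{eq:res}
\mathop{\rm Res}_{s=s_*}f(s,iy)=\sum_j(iy)^{\iota_j}\sum_{l=1}^{l_j}\frac{a_{jl}\,y^{n_j+l}}{(l-1)!}\,\Big(\frac1{v'}\frac d{ds}\Big)^{l-1}\Big(\frac{\phi_j}{v'}\Big)(s_*).
\end{equation}
If $v(s_*)=-y$, the same formula holds with the polar part at $x=-1$. In both cases the residue is a finite sum of integer powers of $y$ multiplied by meromorphic functions of $s_*$. Each bounded branch thus contributes a function of Puiseux type to \eqref{eq:jump}. This proves (i).

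\emph{Step 3: The root at infinity.} Since $u\ne0$, we can choose $\beta$ so that some $q_j$ is non-zero. Every non-zero $q_j$ has $l_j\ge1$. Indeed, its degree is negative, so $q_j=P/(x_1^2+x_2^2)^n$ with $n\ge1$ and $P$ real, homogeneous and not divisible by $x_1^2+x_2^2$. This forces $P(1,i)\ne0$.

We evaluate \eqref{eq:res} at $s=s_\infty(y)$ and let $y\downarrow v_\infty$. By \eqref{eq:rexp} and \eqref{eq:v}, the ratio $\phi_j/v'$ is equivalent to a non-zero constant times $e^{-\lambda_js}$ times a power of $s$. Since the expansions can be differentiated, each application of $\frac1{v'}\frac d{ds}$ multiplies this equivalent by $\lambda_js^3/(2av_\infty)$. Hence the term $l=l_j$ dominates the inner sum. The $j$-th term of \eqref{eq:res} is then equivalent to
\[
\alpha_j\,s^{\gamma_j}e^{-\lambda_js},\qquad\text{with }\alpha_j\ne0\text{ and }\gamma_j\in\R,
\]
whenever $q_j\ne0$.

The $\lambda_j$ are distinct, so the smallest such $j$ dominates the others. The residue at $s_\infty(y)$ is therefore non-zero for $y$ close to $v_\infty$. By \eqref{eq:sinf}, it is also $O((y-v_\infty)^N)$ for every $N$. So it is not of Puiseux type at $v_\infty$, whereas all the other terms of \eqref{eq:jump} are. This proves (ii).
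\end{proof}

\begin{corollary}\label{cor:inj}
Under $\HF$ and $\HS$, for every $m\ge0$ and $u\in\cK_m\setminus\{0\}$, there exists $z\in\cZ$ with $\cT u(z)\ne0$.
\end{corollary}

\begin{proof}
If $m=0$, then $u$ is constant and $\cT u(z)=\la z,A^{-1}u\ra$. If $d=1$, then $r_1>0$ and $u(x)=\alpha x^{-m}$, so $\cT u(1)$ has the sign of $\alpha$. In the remaining cases, $\cT u=0$ would give $J_\beta=0$ for all $\beta$. This contradicts Proposition \ref{prop:sing}(ii).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:drift} and \ref{thm:hurst}}

In both theorems, let $M_1$ and $M_2$ be the two Laplace transforms. The laws coincide outside a ball, so $|M_1(w)-M_2(w)|\le2e^{C|w|}$. By \eqref{eq:gauss},
\begin{equation}\label{eq:same}
\log M_1(w)-\log M_2(w)=O(e^{-c|w|^2}),\qquad|w|\to\infty .
\end{equation}
Using \eqref{eq:gauss} again, we see that the two models have the same matrix $\Sigma(0)$.

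\begin{proof}[Proof of Theorem \ref{thm:drift}]
Since $\Sigma(0)=H\Gamma(2H)A_i^{-2H}$, we have $A_1=A_2$. Suppose that $g_1\ne g_2$, and let $u$ be the leading term of $g_1-g_2$. Then \eqref{eq:tail} and \eqref{eq:same} give $\cT u=0$ on $\cZ$. This contradicts Corollary \ref{cor:inj}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hurst}]
Both $A_1$ and $A_2$ are decreasing functions of $\Sigma(0)$. They are thus diagonal in the same orthonormal basis, with their eigenvalues in the same order. The number $v_0=\Sigma(0)_{11}/\Sigma(0)_{22}>1$ is common to the two models. The value of $v_\infty$ in model $i$ is $v_0^{1/H_i}$.

We apply Proposition \ref{prop:laplace} to $b_i$ and to the affine drift $-A_ix+g_i(\infty)$, whose invariant law is Gaussian. For $z\in\cZ$ this gives
\[
\log M_i(\tau z)=\frac{\tau^2}2\la z,\Sigma(0)z\ra+\tau\la z,A_i^{-1}g_i(\infty)\ra+\tau^{1-m_i}\big(\cT_iu_i(z)+o(1)\big).
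\]
Here $\cT_i$ is the transform of model $i$, and $u_i\in\cK_{m_i}$ is the leading term of $g_i-g_i(\infty)$, so that $m_i\ge1$. The last term is absent if $g_i$ is constant. We compare the two expansions by means of \eqref{eq:same} and Corollary \ref{cor:inj}. It follows that $g_2$ is not constant, that $m_1=m_2$, and that $\cT_1u_1=\cT_2u_2$ on $\cZ$.

The two models therefore have the same jumps $J_\beta$. By Proposition \ref{prop:sing}(ii) for the first model, one of them is not of Puiseux type at $v_0^{1/H_1}$. By Proposition \ref{prop:sing}(i) for the second model, this point must equal $v_0$ or $v_0^{1/H_2}$. Hence $H_1=H_2$, and Theorem \ref{thm:drift} gives $b_1=b_2$.
\end{proof}

\section{Rate of convergence: proofs of Theorems \ref{thm:stab} and \ref{thm:rate}}\label{sec:rate}

In Proposition \ref{prop:laplace}, the influence of the remote past was bounded by a constant. We now need a bound proportional to $\|g_1-g_2\|_\infty$. Without contraction we have no such pathwise bound, and we use a conditional Markov structure instead.

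\subsection{A conditional Markov chain}

Fix $\omega$, and a mesh $\ell>0$ such that $e^{(\lambda_d+\omega(0))\ell}\le\frac32$. Let $(\eta_k)_{k\in\mathbb Z}$ be independent standard Gaussian vectors in $\R^d$. For $\alpha>0$ we set
\[
\psi(t)=\alpha(1-|t|/\ell)_+,\qquad N_t=\sum_k\psi(t-k\ell)\,\eta_k .
\]

\begin{lemma}
If $\alpha$ is small enough, $B$ can be realized as $B=B'+N-N_0$, where $B'$ is a continuous centered Gaussian process independent of $(\eta_k)$.
\end{lemma}

\begin{proof}
We may take $d=1$. Let $f$ be a compactly supported step function. Up to a constant, the numbers $\int f(t)\psi'(t-k\ell)\,dt$ are the Fourier coefficients of the $2\pi/\ell$-periodization of $\hat f\,\overline{\widehat{\psi'}}$. Parseval's identity and the Cauchy--Schwarz inequality give
\[
\operatorname{Var}\int f\,dN\le C\Big(\sup_{x\in\R}\ \sum_{y\in x+2\pi\mathbb Z/\ell}|y|^{1+2H}|\hat\psi(y)|^2\Big)\int|\hat f(x)|^2|x|^{1-2H}dx .
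\]
The supremum is at most $C\alpha^2$, since $|\hat\psi(y)|\le C\alpha/(1+y^2)$ and $H<1$. The last integral is a constant multiple of $\operatorname{Var}\int f\,dB$. For small $\alpha$, the covariance of $B$ minus that of $N-N_0$ is therefore a covariance. It defines $B'$, which has a continuous version by Kolmogorov's criterion.
\end{proof}

We fix such an $\alpha$ and put $W_t=\int_{-\infty}^te^{-A(t-s)}dB'_s$. Then
\begin{equation}\label{eq:split}
U_t=W_t+\sum_k\chi(t-k\ell)\,\eta_k,\qquad \chi(t)=\int_{-\infty}^te^{-A(t-s)}\psi'(s)\,ds .
\end{equation}
We have $\chi(t)=0$ for $t\le-\ell$, and $|\chi(t)|\le Ce^{-\lambda_1t}$. The process $W$ is independent of $(\eta_k)$, and its law is invariant under time shifts in $\ell\mathbb Z$. For the drift \eqref{eq:drift}, the process $X=Y-W$ solves
\begin{equation}\label{eq:X}
\dot X_t=-AX_t+g(W_t+X_t)+\dot N_t .
\end{equation}
Given $W$, the sequence $\xi_k=(X_{k\ell},\eta_k)$ is thus an inhomogeneous Markov chain in $\R^{2d}$. We denote its kernels by $P_{k,n}$. The next result is proved in Appendix \ref{app}.

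\begin{proposition}\label{prop:chain}
There exist a norm $\|\cdot\|$ on $\R^{2d}$ and $\rho\in(0,1)$ such that the following holds, with $\cV(\xi)=\exp(\|\xi\|^{7/4})$ and $|f|_\cV=\sup|f|/\cV$. All constants are uniform in $g\in\cG_\omega$ and in the continuous path $W$.

\noindent (i) There are probability measures $\pi_n$, measurable in $W$, such that for $k\le n$
\[
\pi_kP_{k,n}=\pi_n,\qquad\pi_n(\cV)\le C,\qquad|P_{k,n}f-\pi_n(f)|_\cV\le C\rho^{n-k}|f|_\cV .
\]

\noindent (ii) Let $\pi_n^i$ be associated with $(g_i,W^i)$, $i=1,2$. For every $C^1$ function $f$ with $|\nabla f|_\cV<\infty$,
\[
|\pi_n^1(f)-\pi_n^2(f)|\le C|\nabla f|_\cV\int_{-\infty}^{n\ell}\rho^{\,n-t/\ell}\big(\|g_1-g_2\|_\infty+|W^1_t-W^2_t|\big)\,dt .
\]
\end{proposition}

Below, a function on $\R^d$ is also viewed as a function of the first component of $\xi$. The solution of \eqref{eq:sde} corresponds to $\xi_0=(y_0-W_0,\eta_0)$, and $\E\cV(\xi_0)<\infty$. For bounded $f$, item (i) shows that $\E f(Y_{n\ell})-\E\,\pi_n(f(W_{n\ell}+\cdot))$ tends to $0$. The second expectation does not depend on $n$. Hence
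\begin{equation}\label{eq:rep}
\nu_b(f)=\E\,\pi_n\big(f(W_{n\ell}+\cdot)\big),\qquad n\in\mathbb Z,
\end{equation}
first for bounded $f$, and then for all $\nu_b$-integrable $f$. If $|\nabla f(y)|\le e^{a|y|}$, then $|\nabla f(W_0+\cdot)|_\cV\le C_ae^{a|W_0|}$. For such $f$ and for $g_1,g_2\in\cG_\omega$, item (ii) yields
\begin{equation}\label{eq:lip}
|\nu_{b_1}(f)-\nu_{b_2}(f)|\le C_a\|g_1-g_2\|_\infty .
\end{equation}

\subsection{Proof of Theorem \ref{thm:stab}}

Let $u\in\cK_m$ be the leading term of $h$. By Corollary \ref{cor:inj}, there is $z\in\cZ$ with $\cT u(z)\ne0$. We may assume $\cT u(z)>0$, after changing the signs of $h$ and $\varphi$ and exchanging $g_1$ and $g_2$.

We take $\varepsilon=\tau^{-m-1}$, where $\tau$ is large and is fixed in Step 3. Until then, constants do not depend on $\tau$, $\delta$, $g_1$ or $g_2$. Since $\varepsilon\le\frac12\|h\|_\infty$, we have $\delta\le C$ and $\|g_1-g_2\|_\infty\le C\delta$. Choose an integer $n$ such that $S=n\ell$ lies between $\log^2\tau$ and $2\log^2\tau$.

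\smallskip\noindent\emph{Step 1: Restarting at time $-S$.} Put $U^\circ_t=W_t+\sum_{k>-n}\chi(t-k\ell)\eta_k$. Start \eqref{eq:X}, with $g=g_i$, from the state $\xi=(x,\eta)$ at time $-S$. Then $W+X=U^\circ+R^{i,\xi}$ on $[-S,0]$, where
\begin{equation}\label{eq:R}
\dot R^{i,\xi}=-AR^{i,\xi}+g_i(U^\circ+R^{i,\xi})-\frac\alpha\ell\,\eta\,\mathbf 1_{[-S,-S+\ell]},\qquad R^{i,\xi}_{-S}=x .
\end{equation}
In particular $|R^{i,\xi}_t|\le C(1+e^{-\lambda_1(t+S)}|\xi|)$. Set $f_i(\xi)=\exp(\tau\la z,R_0^{i,\xi}\ra)$, and write $\pi^i$ for $\pi^i_{-n}$. Let $\Q$ now have density $e^{\tau\la z,U_0^\circ\ra}/Z_\tau$, where $Z_\tau\ge1$ is the normalizing constant. By \eqref{eq:rep} and the identity $\pi^i_0=\pi^i_{-n}P^i_{-n,0}$,
\begin{equation}\label{eq:D}
M_{b_1}(\tau z)-M_{b_2}(\tau z)=Z_\tau\,\E_\Q[D],\qquad D=\pi^2(f_1-f_2)+(\pi^1-\pi^2)(f_1).
\end{equation}
We have $S=o(\tau)$ and $\tau e^{-\lambda_1S}\le1$. Gronwall's lemma in \eqref{eq:R} thus gives the rough bounds
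\begin{equation}\label{eq:rough}
f_1(0)\ge e^{-C\tau},\qquad|\nabla f_1(\xi)|\le e^{C\tau+C|\xi|},\qquad|f_1(\xi)-f_2(\xi)|\le\delta e^{C\tau+C|\xi|}.
\end{equation}
By Proposition \ref{prop:chain}, it follows that $|D|\le\delta e^{C\tau}$ everywhere.

\smallskip\noindent\emph{Step 2: A lower bound on the typical event.} Define $\Omega_\tau$ by \eqref{eq:good}, with $U^\circ$ in place of $U$. By \eqref{eq:split},
\[
\E[U^\circ_{-s}(U_0^\circ)^\top]=\Sigma(s)+O(e^{-\lambda_1S}),\qquad 0\le s\le S .
\]
Moreover $U-U^\circ$ is symmetric and independent of $U^\circ$, so the tail of $\sup|U^\circ|$ is at most twice that of $\sup|U|$. As before, $\Q(\Omega_\tau^c)\le e^{-c\tau^{4/3}}$.

Work on $\Omega_\tau$, and first let $|\xi|\le\tau^{2/3}$. Lemma \ref{lem:path} applies to the paths $U^\circ+R^{i,\xi}$, with $\Delta_{-S}=0$. It gives $\log(f_1/f_2)\ge c\delta\tau^{-m}$. Since $\delta\tau^{-m}\le C$, we obtain
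\[
f_1(\xi)-f_2(\xi)\ge c\,\delta\,\tau^{-m}f_1(\xi).
\]
Along these paths $|Dg_1|\le\lambda_1/2$. Differentiating \eqref{eq:R} with respect to $\xi$ then gives
\[
|\nabla\log f_1(\xi)|\le C\tau e^{-\lambda_1S/2}\le\tau^{-m-1}.
\]
In particular $\frac12\le f_1(\xi)/f_1(0)\le2$ on the ball $|\xi|\le\tau^{2/3}$. This ball has $\pi^2$-measure at least $\frac12$.

Outside the ball we use \eqref{eq:rough}, together with $e^{C\tau+C|\xi|}\le e^{-c\tau^{7/6}}\cV(\xi)$. Altogether, on $\Omega_\tau$,
\begin{align*}
\pi^2(f_1-f_2)&\ge c\,\delta\,\tau^{-m}f_1(0)-C\delta e^{-c\tau^{7/6}},\\
|\nabla f_1|_\cV&\le2\tau^{-m-1}f_1(0)+e^{-c\tau^{7/6}} .
\end{align*}
By Proposition \ref{prop:chain}(ii), $|(\pi^1-\pi^2)(f_1)|\le C\delta|\nabla f_1|_\cV$. Since $f_1(0)\ge e^{-C\tau}$, we conclude that $D\ge\delta e^{-C\tau}$ on $\Omega_\tau$ for large $\tau$.

\smallskip\noindent\emph{Step 3: Conclusion.} The two previous steps give
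\[
\E_\Q[D]\ge\delta\big(\tfrac12e^{-C\tau}-e^{C\tau-c\tau^{4/3}}\big).
\]
We now fix $\tau$ so large that the bracket is positive. By \eqref{eq:D}, the function $f(y)=e^{\tau\la z,y\ra}$ satisfies $\nu_{b_1}(f)-\nu_{b_2}(f)\ge2c_0\delta$, with $c_0>0$ independent of $\delta$, $g_1$ and $g_2$.

Let $\tilde f$ be the product of $f$ with a smooth cut-off equal to $1$ on the ball of radius $L$. Then $|\nabla(f-\tilde f)(y)|\le Ce^{-L}e^{(\tau|z|+1)|y|}$. By \eqref{eq:lip}, for $L$ large we have $\nu_{b_1}(\tilde f)-\nu_{b_2}(\tilde f)\ge c_0\delta$. We take $\varphi=\tilde f/c_0$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

\emph{Proof of (i).} The upper bound follows from \eqref{eq:lip} with $a=0$. Suppose that the lower bound fails. Then there are $\te_n\ne\te_n'$ with $\dcf(\nu_{\te_n},\nu_{\te_n'})=o(\delta_n)$, where $\delta_n=|\te_n-\te_n'|$. We may assume that $\te_n\to\te$, $\te_n'\to\te'$ and $(\te_n-\te_n')/\delta_n\to e$. The fields $(g_{\te_n}-g_{\te_n'})/\delta_n$ then converge uniformly to
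\[
h=\frac{g_\te-g_{\te'}}{|\te-\te'|}\quad\text{if }\te\ne\te',\qquad h=\partial_eg_\te\quad\text{if }\te=\te' .
\]
By $\HP$, $h\in\cA\setminus\{0\}$. Theorem \ref{thm:stab} provides $\varphi\in C_c^\infty$ with $\nu_{\te_n}(\varphi)-\nu_{\te_n'}(\varphi)\ge\delta_n$ for large $n$. On the other hand, Fourier inversion and the Cauchy--Schwarz inequality give $|\mu(\varphi)-\nu(\varphi)|\le C_\varphi\,\dcf(\mu,\nu)$. This is a contradiction.

\smallskip\noindent\emph{Proof of (ii).} By (i) and \eqref{eq:est}, $c|\hat\te_n-\te_0|\le2\dcf(\hat\nu_n,\nu_{\te_0})$. Since $p>1+d/2$, it is enough to prove that
\begin{equation}\label{eq:var}
\E|\hat\nu_n(f)-\nu_{\te_0}(f)|^2\le C\big(1+\|\nabla f\|_\infty^2\big)\,n^{-\min(1,2-2H)}
\end{equation}
for all $C^1$ functions with $|f|\le1$. Choose the mesh so that $k_0=\kappa/\ell$ is an integer. Put $m_j(W)=\pi_{jk_0}(f(W_{j\kappa}+\cdot))$ and $F(W)=\frac1n\sum_{j<n}m_j(W)$. By \eqref{eq:rep}, $\E F=\nu_{\te_0}(f)$.

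For $i\le j$, we condition on $W$ and $\xi_{ik_0}$ and apply Proposition \ref{prop:chain}(i). This gives
\[
\big|\E\big[(f(Y_{i\kappa})-m_i)(f(Y_{j\kappa})-m_j)\big]\big|\le C\rho^{j-i}\,\E\cV(\xi_{ik_0})\le C\rho^{j-i}.
\]
Hence $\E|\hat\nu_n(f)-F|^2\le C/n$.

It remains to bound the variance of $F$. By Proposition \ref{prop:chain}(ii),
\[
|F(W+w)-F(W)|\le\frac{C\|\nabla f\|_\infty}n\int|w_t|\,\mu(dt),\qquad\mu=\sum_{j<n}\big(\delta_{j\kappa}+\rho^{(j\kappa-t)/\ell}\mathbf 1_{\{t<j\kappa\}}dt\big).
\]
Let $w$ have norm $1$ in the Cameron--Martin space of $W$. Set $e_t=w_t/|w_t|$, with $e_t=0$ where $w_t=0$. By \eqref{eq:split}, the covariance of $W$ is dominated by that of $U$. Using \eqref{eq:rexp}, we get
\[
\Big(\int|w_t|\,\mu(dt)\Big)^2\le\operatorname{Var}\int\la e_t,W_t\ra\,\mu(dt)\le C\iint(1+|t-s|)^{2H-2}\mu(dt)\mu(ds)\le Cn^{\max(1,2H)} .
\]
The Gaussian Poincar\'e inequality \cite[Chapter 5]{Bo} states that a measurable function which is $L$-Lipschitz along the Cameron--Martin space has variance at most $L^2$. Thus $\operatorname{Var}F\le C\|\nabla f\|_\infty^2\,n^{\max(1,2H)-2}$, and \eqref{eq:var} follows. \qed

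\section{Examples and role of the assumptions}\label{sec:examples}

\subsection{Size of the class}

If $P$ is a polynomial vector field, $n\ge\deg P$ and $\epsilon>0$, then $P(x)(1+\epsilon|x|^2)^{-n}$ belongs to $\cA$. Hence, for any fixed $A$, the drifts \eqref{eq:drift} with $g\in\cA$ approximate every smooth vector field on compact sets, together with its derivatives. They include multi-well systems and systems with limit cycles.

The class $\cA$ also contains all the radial basis networks
\[
g(x)=\sum_{j=1}^n\frac{w_j}{s_j^2+|x-a_j|^2},\qquad w_j,a_j\in\R^d,\quad s_j>0 .
\]
Under $\HF$ and $\HS$, such a field is determined by the invariant law, even when $n$ is unknown.

\subsection{Case of a diffusion process}

Let $d\ge2$, let $A$ be symmetric positive definite, and let $J\ne0$ be antisymmetric. Put $\varrho(x)=e^{-\la x,Ax\ra}$ and
\[
h(x)=J\Big(\frac{Ax}{1+|x|^2}+\frac x{(1+|x|^2)^2}\Big)=-\frac1{2\varrho(x)}\,J\nabla\Big(\frac{\varrho(x)}{1+|x|^2}\Big).
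\]
Then $h\in\cA\setminus\{0\}$ and $\operatorname{div}(\varrho h)=0$. For $H=\frac12$, all the drifts $b_\te(x)=-Ax+\te h(x)$ have the same invariant law, proportional to $\varrho$. For $H\ne\frac12$ and under $\HS$, Theorem \ref{thm:rate} applies to this family on any compact set of parameters. The speed and the direction of rotation can then be estimated from observations whose time order has been lost.

\subsection{Role of the linear part}

Suppose that an eigenspace of $A$ contains a plane, and let $J$ generate the rotations of this plane. The drifts
\[
b_\pm(x)=-Ax\pm\frac{Jx}{1+|x|^2}
\]
commute with these rotations. Hence $\nu_{b_+}$ is invariant under them, and therefore also under a reflection of the plane. Such a reflection conjugates $b_+$ into $b_-$. Thus $\nu_{b_+}=\nu_{b_-}$ for every $H$, and the eigenvalues in $\HS$ must be distinct.

Some normalization of $A$, such as symmetry, is needed as well. For $g=0$ the invariant law is a centered Gaussian, with only $d(d+1)/2$ parameters. Finally, if $g$ is constant, a change of $H$ can be compensated by a change of $A$ and of the constant. This is why affine drifts are excluded from Theorem \ref{thm:hurst}.

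\appendix

\section{Proof of Proposition \ref{prop:chain}}\label{app}

On $[k\ell,(k+1)\ell]$ we have $\dot N=\frac\alpha\ell(\eta_{k+1}-\eta_k)$. By \eqref{eq:X}, $X_{(k+1)\ell}=G_k(X_{k\ell},\eta_{k+1}-\eta_k)$, where
\begin{equation}\label{eq:G}
G_k(x,\zeta)=e^{-A\ell}x+L\zeta+O(1),\qquad L=\frac\alpha\ell\int_0^\ell e^{-As}ds .
\end{equation}
The remainder and the first two derivatives of $G_k$ are bounded uniformly in $k$, $g$ and $W$. The matrix $\alpha^{-1}\partial_\zeta G_k$ is an average of Jacobians of the flow over times at most $\ell$. By the choice of $\ell$, it is within $\frac12$ of the identity. Hence $\partial_\zeta G_k$ has a uniformly bounded inverse.

\smallskip\noindent\emph{Step 1: Lyapunov function.} The linear map $(x,\eta)\mapsto(e^{-A\ell}x-L\eta,0)$ has spectral radius less than $1$. We choose a norm in which it contracts by a factor $a\in(0,1)$. Then $\|\xi_{k+1}\|\le a\|\xi_k\|+C(1+|\eta_{k+1}|)$. By convexity,
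\begin{equation}\label{eq:lyap}
\cV(\xi_{k+1})\le\cV(\xi_k)^a\exp\big(C(1+|\eta_{k+1}|)^{7/4}\big).
\end{equation}
The last factor has moments of all orders. In particular $P_{k,k+1}\cV\le\frac12\cV+C$.

\smallskip\noindent\emph{Step 2: Minorization and proof of (i).} Let $\xi_k$ range over a bounded set, and fix $\eta_{k+2}$ in the unit ball $\mathbb B$ of $\R^d$. By \eqref{eq:G},
\[
X_{(k+2)\ell}=(e^{-A\ell}-I)L\,\eta_{k+1}+O(1),
\]
and the matrix $(e^{-A\ell}-I)L$ is invertible. By Brouwer's theorem, the image of a fixed ball under the map $\eta_{k+1}\mapsto X_{(k+2)\ell}$ contains $\mathbb B$. This map is uniformly Lipschitz. So the preimage of a Borel set $E\subset\mathbb B$ meets that ball in a set of Lebesgue measure at least $c|E|$. Therefore $P_{k,k+2}(\xi_k,\cdot)$ dominates a fixed multiple of the uniform law on $\mathbb B\times\mathbb B$.

We use \cite[Theorem 1.3]{HM}, which reads as follows. Suppose that a Markov kernel $P$ satisfies $P\cV\le\gamma\cV+K$ with $\gamma<1$. Suppose also that $P(\xi,\cdot)\ge c\mu$ on $\{\cV\le R\}$, for a probability $\mu$ and some $R>2K/(1-\gamma)$. Then $P$ is a strict contraction for the distance $\int(1+\beta\cV)\,d|\mu_1-\mu_2|$ between probability measures. The number $\beta>0$ and the contraction factor depend only on $\gamma$, $K$, $c$ and $R$.

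All the kernels $P_{k,k+2}$ thus contract the same distance by the same factor. Hence $\pi_n=\lim_{k\to-\infty}P_{k,n}(0,\cdot)$ exists and satisfies (i).

\smallskip\noindent\emph{Step 3: Gradient in the variable $\eta$.} Let $|\nabla f|_\cV\le1$. We may assume $f(0)=0$, so that $|f|\le C\cV^{1/a}$. Put $\Phi_k=P_{k,n}f$. By \eqref{eq:lyap}, $|\Phi_{n-1}|_\cV\le C$. Item (i) then gives
\begin{equation}\label{eq:osc}
|\Phi_k-\pi_n(f)|_\cV\le C\rho^{n-k},\qquad k<n .
\end{equation}
With $\eta'$ a standard Gaussian vector, we have
\begin{equation}\label{eq:rec}
\Phi_k(x,\eta)=\E\,\Phi_{k+1}\big(G_k(x,\eta'-\eta),\eta'\big).
\end{equation}
By \eqref{eq:lyap} and dominated convergence, each $\Phi_k$ is $C^1$ with $|\nabla\Phi_k|_\cV<\infty$. Let $\widetilde\Phi(\eta')$ denote the integrand in \eqref{eq:rec} minus $\pi_n(f)$. We take $\eta'-\eta$ as integration variable and differentiate in $\eta$. This gives
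\[
\partial_\eta\Phi_k=P_{k,k+1}\partial_\eta\Phi_{k+1}-\Psi_k,\qquad\Psi_k(x,\eta)=\E\big[\widetilde\Phi(\eta')\,\eta'\big].
\]
By \eqref{eq:lyap} and \eqref{eq:osc}, $|\Psi_k|_\cV\le C\rho^{n-k}$; for $k=n-1$ one uses $|f|\le C\cV^{1/a}$. Iterating, we get
\[
\partial_\eta\Phi_k=P_{k,n}\partial_\eta f-\sum_{j=k}^{n-1}P_{k,j}\Psi_j .
\]
By (i), each term is within $C\rho^{n-k}$ of a constant vector in the norm $|\cdot|_\cV$. Thus $|\partial_\eta\Phi_k-c_k|_\cV\le C(n-k+1)\rho^{n-k}$ for some vector $c_k$. Integrate this bound along the unit coordinate segments of $\{0\}\times\R^d$, and compare with \eqref{eq:osc}. It follows that $|c_k|$ obeys the same bound. Hence
\begin{equation}\label{eq:eta}
|\partial_\eta\Phi_k|_\cV\le C(n-k+1)\rho^{n-k}.
\end{equation}

\smallskip\noindent\emph{Step 4: Gradient in the variable $x$.} The chain rule in \eqref{eq:rec} gives
\[
\partial_x\Phi_k=\E\Big[\big(\partial_{\eta'}\widetilde\Phi-\partial_\eta\Phi_{k+1}\big)\,(\partial_\zeta G_k)^{-1}\partial_xG_k\Big].
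\]
The matrix $(\partial_\zeta G_k)^{-1}\partial_xG_k$ and its derivative in $\eta'$ are bounded. We remove the derivative from $\widetilde\Phi$ by Gaussian integration by parts. Then \eqref{eq:lyap}, \eqref{eq:osc} and \eqref{eq:eta} show that $\partial_x\Phi_k$ also satisfies the bound \eqref{eq:eta}. After increasing $\rho$, we have proved that
\begin{equation}\label{eq:grad}
|\nabla P_{k,n}f|_\cV\le C\rho^{n-k}|\nabla f|_\cV .
\end{equation}

\smallskip\noindent\emph{Step 5: Proof of (ii).} By Gronwall's lemma, the two one-step maps satisfy
\[
\sup|G_k^1-G_k^2|\le C\delta_k,\qquad\delta_k=\int_{k\ell}^{(k+1)\ell}\big(\|g_1-g_2\|_\infty+|W^1_t-W^2_t|\big)\,dt .
\]
By \eqref{eq:osc}, $\pi_k^1(P^2_{k,n}f)\to\pi_n^2(f)$ as $k\to-\infty$. Therefore
\[
\pi_n^1(f)-\pi_n^2(f)=\sum_{k<n}\pi_k^1\big((P^1_{k,k+1}-P^2_{k,k+1})P^2_{k+1,n}f\big).
\]
In the $k$-th term, we use the same $\eta_{k+1}$ for both kernels. By convexity, \eqref{eq:lyap} holds on the whole segment joining the two values of $\xi_{k+1}$. By \eqref{eq:grad} and $\pi^1_k(\cV)\le C$, this term is at most $C\delta_k\rho^{n-k}|\nabla f|_\cV$ in absolute value. Summing over $k$ proves (ii). \qed

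\end{document}
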